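\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ts}{\theta^\star}
\newcommand{\xs}{x^\star}
\newcommand{\cI}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Block Coordinate Descent Proximal Method Converges from Noisy Data to an Efficient Estimator of ODE States and Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze BCD-prox, the algorithm of Raziperchikolaei and Bhat for recovering the states and parameters of an ODE. Its existing theory covers the Euler scheme, reaches a global minimizer only from a starting point close to one, and does not identify the minimizer. We treat every consistent, zero-stable explicit linear multistep scheme and noise of any fixed magnitude. Started at the raw observations, with its parameter step confined to a bounded set, BCD-prox converges linearly to a global minimizer, with probability tending to one as the sampling becomes dense. The limit has the asymptotic distribution of nonlinear least squares, so it is efficient under isotropic Gaussian noise. The proximal weight needs no tuning. We also show that without the bound on the parameters, BCD-prox can be inconsistent at every noise level.
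\end{abstract}

\section{Introduction}
\label{s:intro}

Fitting an ordinary differential equation (ODE) to noisy measurements is usually a nonconvex problem. Statistical theory for this problem often describes a global optimum that a solver may fail to find. Optimization theory shows that a solver converges, but seldom that its limit is near the truth. The gap is widest when the noise is large and no good initial guess is available.

We close this gap for the block coordinate descent proximal algorithm (BCD-prox) of Raziperchikolaei and Bhat \cite{RB}, later applied to unknown vector fields in \cite{BRR}. The algorithm starts at the data and decreases the squared residual $E$ of the discretized ODE. The theory in \cite{RB} concerns a variant that updates the states in two halves. It assumes the Euler scheme, small steps, and a vector field that is affine in the parameters with a pointwise rank condition. Theorem 2 of \cite{RB} gives a Nash equilibrium. Theorem 3 gives convergence to a global minimizer under a Kurdyka--{\L}ojasiewicz (KL) condition, provided the iteration starts sufficiently close to one. The multistep case is left open. Noisy data need not be close to a minimizer. Moreover, every parameter value occurs in some global minimizer, so reaching one says nothing about accuracy.

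Our main result, Theorem~\ref{th:main}, removes the closeness assumption and identifies the limit. Take $N+1$ equally spaced observations on a fixed interval, with noise of any fixed variance, and confine the parameter step to a bounded set. With high probability BCD-prox converges linearly to a zero of $E$, and its error equals the linearized least squares error up to $O(N^{-2/3+\epsilon})$. This holds for multistep schemes, for fields of polynomial growth that may be nonlinear in the parameters, and for all proximal weights $\lambda\ge\lambda_0$ at once. Three further results cover the algorithm with unrestricted parameters. Theorem~\ref{th:fixed} settles the multistep question of \cite{RB}. Theorem~\ref{th:basin} gives a basin of attraction that does not shrink with the step size. Theorem~\ref{th:bias} shows that the unrestricted algorithm can converge to the wrong parameter.

Several lines of work bear on the problem. General KL theory gives convergence of bounded block descent sequences to critical points, and local convergence to minimizers \cite{XY,ABS}. The Polyak--{\L}ojasiewicz (PL) inequality \cite{Polyak} gives local linear rates, also for nonisolated minima \cite{RebB}. Near a nondegenerate manifold of minimizers, the limit of gradient flow is to first order an orthogonal projection; see, e.g., \cite{LWA}. These results concern a fixed objective. Here the dimension, the condition number and the Euclidean size of the noise all diverge with $N$.

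Residual minimization has also been studied for known dynamics. Ridout and Judd \cite{RJ} prove that gradient descent from the observations recovers a trajectory under hyperbolicity and small-noise conditions. Gonzalez et al.\ \cite{Gon} derive a PL inequality from the triangular Jacobian of the residual when the initial state is given. Theorem~\ref{th:fixed} combines that observation with the standard length argument of KL theory. The other three theorems require estimates that are uniform in the grid.

Among statistical methods, smoothing followed by regression is $\sqrt N$-consistent for suitable bandwidths \cite{GK,DK}. Efficiency is known for global optimizers of the least squares and profiling criteria \cite{XMW,QZ}, and for a one-step correction of a smoothing estimator \cite{DG}. We show that BCD-prox attains the same limit law with no bandwidth, spline basis or preliminary estimator. To our knowledge, even its consistency had not been established.

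Section~\ref{s:prob} states the problem and the algorithm. Section~\ref{s:conceptual} compares BCD-prox with nonlinear least squares and introduces the scaling used in the proofs. Section~\ref{s:convergence} contains the theorems, and Section~\ref{s:examples} applies them to the benchmarks of \cite{RB}. Three auxiliary lemmas are proved in the supplementary material.

\section{Problem and Proposed Solution}
\label{s:prob}

Let $\Theta\subseteq\bbR^p$ be closed, and let $f$ be a $C^2$ map from a neighborhood of $\bbR^d\times\Theta$ to $\bbR^d$. We write $f_x,f_\theta,f_{x\theta},\dots$ for its derivatives and $|\cdot|$ for Euclidean norms. A solution $\xs$ with parameter $\ts$ is observed at times $t_0<\dots<t_N$:
\[
\dot x^\star(t)=f(\xs(t),\ts),\qquad y_i=\xs(t_i)+z_i .
\]
From $Y=(y_0,\dots,y_N)$ we wish to estimate the states and $\xi^\star=(\xs(t_0),\ts)$.

For $X=(x_0,\dots,x_N)$, an explicit linear $m$-step scheme has residuals
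\[
r_i(X,\theta)=x_i-\sum_{j=1}^{\min(i,m)}\Bigl(a_{ij}x_{i-j}+(t_i-t_{i-1})\,b_{ij}f(x_{i-j},\theta)\Bigr),\qquad 1\le i\le N .
\]
The rows $i<m$ describe the start-up steps. Euler's method is $m=1$, $a_{i1}=b_{i1}=1$. Following \cite{RB}, define
\[
E(X,\theta)=\sum_{i=1}^N|r_i(X,\theta)|^2,\qquad F_n(X,\theta)=E(X,\theta)+\lambda|X-X^{n-1}|^2 .
\]
Algorithm~\ref{alg} with $\Theta=\bbR^p$ is the iteration of \cite{RB}. The only change we propose is to take $\Theta$ bounded. If $f$ is affine in $\theta$, the ball of radius $\log N$ will do, so no prior knowledge is required.

\begin{algorithm}[ht]
\caption{BCD-prox with parameter set $\Theta$}\label{alg}
\begin{algorithmic}[1]
\STATE $X^0=Y$
\FOR{$n=1,2,\dots$}
\STATE Choose $\theta^n\in\argmin_{\theta\in\Theta}E(X^{n-1},\theta)$.
\STATE Choose $X^n\in\argmin_X F_n(X,\theta^n)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{run} is any sequence produced by the loop, from any $X^0$ and with ties broken arbitrarily. In a \emph{weak run}, $X^n$ need only be a stationary point of $F_n(\cdot,\theta^n)$ with $F_n(X^n,\theta^n)\le F_n(X^{n-1},\theta^n)$. In a \emph{split run}, the variant analyzed in \cite{RB}, line 4 minimizes over the second half of the states and then over the first half.

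\section{Conceptual Comparison with Nonlinear Least Squares}
\label{s:conceptual}

The zeros of $E$ are the discrete trajectories, one for each value of $\xi=(x_0,\theta)$ \cite[Theorem 1]{RB}. Nonlinear least squares selects the one closest to $Y$. BCD-prox uses $Y$ only as a starting point, and no term in its objective pulls later iterates back to the data. To compare the two methods, we let the sampling become dense.

Except in Theorem~\ref{th:fixed}, we take $t_i=ih$ with $h=1/N$. Any other fixed horizon reduces to this one by rescaling $f$, which leaves $E$ unchanged. We assume the following.

\begin{itemize}
\item[(A1)] \emph{Consistency and zero-stability.} The coefficients do not depend on $N$, and $(a_{ij},b_{ij})=(a_j,b_j)$ for $i\ge m$. We have $\sum_ja_{ij}=1$ for all $i$, and $\beta:=\sum_jb_j=\sum_jja_j$. The roots of $w^m-\sum_ja_jw^{m-j}$ lie in the closed unit disk, and those on the circle are simple.
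\item[(A2)] \emph{Identifiability.} The solution $\xs$ exists on $[0,1]$, the set $\Theta$ is convex with $\ts$ in its interior, and for some $\gamma>0$,
\[
\int_0^1|f(\xs(t),\theta)-f(\xs(t),\ts)|^2\,dt\ge\gamma|\theta-\ts|^2\qquad(\theta\in\Theta).
\]
\end{itemize}
All Adams--Bashforth schemes satisfy (A1). Since $1$ is a simple root, $\beta\ne0$.

Let $\Psi(t)\in\bbR^{d\times(d+p)}$ be the derivative of the solution with respect to $\xi$ at $\xi^\star$. It solves $\dot\Psi=f_x\Psi+(0,f_\theta)$ with $\Psi(0)=(I,0)$. Put
\begin{equation}\label{eq:zeta}
\cI=\int_0^1\Psi^T\Psi\,dt,\qquad \zeta_N=\cI^{-1}\frac1N\sum_{i=0}^N\Psi(t_i)^Tz_i .
\end{equation}
Letting $\theta\to\ts$ in (A2) shows that the columns of $f_\theta(\xs(\cdot),\ts)$ are linearly independent functions, which is equivalent to invertibility of $\cI$. For compact $\Theta$, the inequality in (A2) says exactly that $\cI$ is invertible and that no other parameter produces $\xs$. The vector $\zeta_N$ is the error of least squares in the model linearized at $\xi^\star$. We will show that it is also the leading error of BCD-prox.

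For grid functions, set $\ip uv=h\sum_iu_i\cdot v_i$, $\norm u^2=\ip uu$ and $\norm u_\infty=\max_i|u_i|$. Thus $\norm\cdot$ is a root-mean-square norm, and $\norm u_\infty\le h^{-1/2}\norm u$. An asterisk denotes the adjoint. For $1\le i\le N$ define
\[
(Du)_i=\frac1h\Bigl(u_i-\sum_ja_{ij}u_{i-j}\Bigr),\qquad (Su)_i=\sum_jb_{ij}u_{i-j},\qquad R(X,\theta)=DX-Sf(X,\theta),
\]
where $f$ and its derivatives act entrywise. Then
\[
F_n(X,\theta)/h=\norm{R(X,\theta)}^2+\norm{X-X^{n-1}}^2/\eta,\qquad \eta:=h^2/\lambda .
\]
Fix $\lambda_0>0$ and let $\lambda\ge\lambda_0$. Positive constants $c,C$ may change from line to line and may depend on $\lambda_0$, but never on $N$, $n$, $\lambda$ or the run. We always take $h$ sufficiently small. In particular $\eta\le Ch^2\le1$. Note that $\norm D\le C/h$ and $\norm S\le C$.

Let $\bar X$ solve $R(\bar X,\ts)=0$ with $\bar x_0=\xs(0)$. Put $\bar L=D-Sf_x(\bar X,\ts)$ and $B=Sf_\theta(\bar X,\ts)$. For $v=(v_x,v_\theta)\in\bbR^{d+p}$, let $\psi=\Psi_hv$ solve
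\begin{equation}\label{eq:psi}
\bar L\psi=Bv_\theta,\qquad \psi_0=v_x .
\end{equation}
By Dahlquist's theorem, a consistent, zero-stable scheme with starting errors $O(h)$ has global error $O(h)$ for a $C^1$ field \cite[Section III.4]{HNW}. Applying it to the ODE together with its sensitivity equation, and then using Riemann sums, we obtain
\begin{equation}\label{eq:disc}
\bar x_i=\xs(t_i)+O(h),\quad (\Psi_h)_i=\Psi(t_i)+O(h),\quad \Psi_h^*\Psi_h=\cI+O(h),\quad \norm{Bv_\theta}\ge c|v_\theta| .
\end{equation}

Along a weak run, write
\begin{gather*}
u^n=X^n-\bar X,\qquad \phi^n=\theta^n-\ts,\qquad J_n=f_x(X^n,\theta^n),\qquad L_n=D-SJ_n,\\
R^n=R(X^n,\theta^n),\qquad e_n=\norm{R(X^n,\theta^{n+1})},\qquad \ell_n=\norm{u^n-u^{n-1}} .
\end{gather*}
Stationarity and descent read
\begin{gather}
u^n-u^{n-1}=-\eta L_n^*R^n,\label{eq:step}\\
e_n\le\norm{R^n},\qquad \norm{R^n}^2+\ell_n^2/\eta\le e_{n-1}^2 .\label{eq:descent}
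\end{gather}

These relations suggest the proof. The leading part of $L_n^*R^n$ is $D^*Du^n$, so \eqref{eq:step} is an implicit step of length $\eta$ for a nonlinear heat equation. The early iterations therefore smooth the noise. Meanwhile the parameter step makes the residual nearly orthogonal to the range of $B$. By \eqref{eq:psi}, the vector $\Psi_h^*u^n$ is then nearly conserved, and this vector is all that linearized least squares uses. The difficulty is that the residual starts at size $1/h$, so the early parameter iterates need not be close to $\ts$.

\section{Convergence}
\label{s:convergence}

\paragraph{A fixed grid.} We begin with a form of the usual PL length estimate. Suppose $e,e',\ell\ge0$ and $\mu,\eta>0$ satisfy $e'^2+\ell^2/\eta\le e^2$ and $\ell\ge\mu\eta e'$. Then
\begin{equation}\label{eq:PL}
e'\le(1+\mu^2\eta)^{-1/2}e,\qquad \ell\le(2/\mu+\sqrt\eta)(e-e') .
\end{equation}
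The first inequality is immediate. For the second, if $\ell>0$ then
\[
e-e'\ge\sqrt{e'^2+\ell^2/\eta}-e'\ge\frac{\ell^2/\eta}{2e'+\ell/\sqrt\eta}\ge\frac{\ell}{2/\mu+\sqrt\eta}.
\]

\begin{theorem}\label{th:fixed}
Fix any grid, any coefficients $a_{ij},b_{ij}$ and any $\lambda>0$. Suppose the sets $\argmin_\Theta E(X,\cdot)$ are nonempty, and uniformly bounded for $X$ in bounded sets. For every run or split run, one of the following holds.
\begin{itemize}
\item[(a)] $|X^n|\to\infty$.
\item[(b)] $X^n\to X^\infty$ and $E(X^n,\theta^n)\to0$ at a linear rate, and $E(X^\infty,\theta^\infty)=0$ for every limit point $\theta^\infty$ of $(\theta^n)$.
\end{itemize}
Case (b) holds whenever $X^0$ is sufficiently close to the state component of a given zero of $E$.
\end{theorem}

\begin{proof}
In this proof only, let $e_n^2=\min_\Theta E(X^n,\cdot)$ and $\ell_n=|X^n-X^{n-1}|$, and let constants depend on the grid and on $\lambda$. Both kinds of run satisfy $e_n^2+\lambda\ell_n^2\le E(X^n,\theta^n)+\lambda\ell_n^2\le e_{n-1}^2$.

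Fix $\rho\ge e_0$. If $|X^{n-1}|\le\rho$, then $(X^n,\theta^n)$ lies in a compact set determined by $\rho$. The optimality conditions give $|\nabla_XE(X^n,\theta^n)|\le C\ell_n$; for a split run we also use that $\nabla_XE$ is locally Lipschitz. The Jacobian of $(r_1,\dots,r_N)$ with respect to $(x_1,\dots,x_N)$ is triangular with unit diagonal. Hence $|\nabla_XE|\ge c\sqrt E$ on the compact set, and $\ell_n\ge ce_n$. By \eqref{eq:PL} with $\eta=1/\lambda$, there are $q_\rho<1$ and $C_\rho$ with
\[
e_n\le q_\rho e_{n-1},\qquad \ell_n\le C_\rho(e_{n-1}-e_n).
\]
If $|X^k|\le\rho-1$ and $C_\rho e_k\le1$ for some $k$, induction keeps all later iterates in the ball of radius $\rho$, and (b) follows. Near a zero of $E$ we can take $k=0$. If (a) fails, choose $\rho$ so that $|X^k|\le\rho-1$ infinitely often. The nonincreasing sequence $e_n$ then contracts infinitely often, so it tends to zero and a suitable $k$ exists.
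\end{proof}

In \cite{RB}, $f=f_0(x)+f_1(x)\theta$ with $f_1(x)$ of full column rank, and the first step is an Euler step. Then $\theta^{n+1}$ is a $C^1$ function of $X^n$, so Theorem~\ref{th:fixed} applies, and in case (b) the parameters also converge linearly. The Nash equilibrium theorem of \cite{XY} invoked in \cite{RB} is a statement about limit points. We see that one limit point already forces linear convergence to a global minimizer, for every $m$, step size and $\lambda$.

\paragraph{A basin that does not shrink with the step size.} From now on (A1) and (A2) are in force. We need three facts about $D$. The second is a discrete form of Agmon's inequality.

\begin{lemma}\label{lem:D}
\begin{itemize}
\item[(a)] If $L=D-SJ$ with $\max_i|J_i|\le K$, then $\norm u_\infty\le C_K(|u_0|+\norm{Lu})$ and $\norm g\le C_K\norm{L^*g}$ for all $u$ and $g$.
\item[(b)] For $0<s\le1$, we have $\norm u_\infty^2\le Cs^{-1/2}(\norm u^2+s\norm{Du}^2)$.
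\item[(c)] If $\norm g_\infty\le K$ and $|g_{i+1}-g_i|\le Kh$ for $i\ge m$, then $|\ip{Du}g|\le CK\norm u_\infty$.
\end{itemize}
\end{lemma}

We first work under global derivative bounds, which Theorem~\ref{th:main} will remove.
\begin{itemize}
\item[(B)] Either $\Theta$ is a fixed compact set, or $f$ is affine in $\theta$ and $\Theta$ is $\bbR^p$ or a closed ball containing the unit ball about $\ts$. The functions $f_x(\cdot,\ts)$ and $f_{xx}(\cdot,\ts)$ are bounded on $\bbR^d$, and $f_{x\theta}$ is bounded on $\bbR^d\times\Theta$.
\end{itemize}
In the affine case no constant below depends on the ball. Under (B), both minimizations in Algorithm~\ref{alg} have solutions. For $x=\bar x_i+u$ and $\theta=\ts+\phi\in\Theta$, changing one argument at a time gives
\begin{equation}\label{eq:lip}
\begin{gathered}
|f_x(x,\theta)|\le C(1+|\phi|),\qquad |f(x,\theta)-f(\bar x_i,\ts)|\le C(|u|+|\phi|+|u||\phi|),\\
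|f_x(x,\theta)-f_x(\bar x_i,\ts)|+|f_\theta(x,\theta)-f_\theta(\bar x_i,\ts)|\le C(|u|+|\phi|).
\end{gathered}
\end{equation}
The parameter step regresses on difference quotients, so its error can be of order $1/h$. The next lemma shows that this error is only a small fraction of $\norm{Du}$.

\begin{lemma}\label{lem:theta}
Assume (B). For every $\varepsilon>0$ there is $C_\varepsilon$ such that, if $h$ and $\norm u$ are below a threshold depending on $\varepsilon$, every minimizer $\ts+\phi$ of $E(\bar X+u,\cdot)$ over $\Theta$ satisfies
$|\phi|\le\varepsilon\norm{Du}+C_\varepsilon\norm u$.
\end{lemma}

\begin{proof}
Let $X=\bar X+u$ and suppose $\phi\neq0$. The function $k(x)=(f(x,\ts+\phi)-f(x,\ts))/|\phi|$ is Lipschitz on $\bbR^d$ and bounded along $\xs$, uniformly in $\phi$. Put $G=Sk(X)$ and $g_i=\beta k(\xs(t_i))$. Then $\norm{G-g}\le C(\norm u+\sqrt h)$, where $\sqrt h$ accounts for the start-up rows. By (A2), $\norm g^2\ge\beta^2\gamma-Ch$. Hence $c\le\norm G\le C$.

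We have $R(X,\ts+\phi)=R(X,\ts)-|\phi|G$. Comparing the minimizer with $\ts$ gives
$|\phi|\norm G^2\le2\ip{R(X,\ts)}G$. Since $\norm{R(X,\ts)-Du}\le C\norm u$, Lemma~\ref{lem:D}(c) yields
\[
|\phi|\le C\norm u_\infty+C(\norm u+\sqrt h)\norm{Du}.
\]
Now apply Lemma~\ref{lem:D}(b) with a small $s$ depending on $\varepsilon$.
\end{proof}

\begin{theorem}\label{th:basin}
Assume (A1), (A2) and (B). There are $\delta_0,h_0>0$ such that, for $h\le h_0$ and $\lambda\ge\lambda_0$, every weak run with $\delta:=\norm{u^0}\le\delta_0$ converges to a zero $(X^\infty,\theta^\infty)$ of $E$. For all $n\ge0$,
\begin{gather}
\norm{u^n}\le C\delta,\qquad \norm{Du^n}\le C(\delta+e_0),\label{eq:stay}\\
\norm{X^n-X^\infty}+h|\theta^{n+1}-\theta^\infty|\le C\delta\exp(-cn\eta).\label{eq:rate}
\end{gather}
Moreover, $\xi^\infty=(x_0^\infty,\theta^\infty)$ and $u^\infty=X^\infty-\bar X$ satisfy
\begin{equation}\label{eq:proj}
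\bigl|\xi^\infty-\xi^\star-(\Psi_h^*\Psi_h)^{-1}\Psi_h^*u^0\bigr|+\norm{u^\infty-\Psi_h(\xi^\infty-\xi^\star)}_\infty\le C\delta(\delta+h).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: an energy inequality.} Comparison with $\ts$ gives
\begin{equation}\label{eq:eupper}
e_n\le\norm{Du^n}+C\norm{u^n}\le C\norm{u^n}/h .
\end{equation}
By \eqref{eq:descent}, $\ell_n\le\sqrt\eta\,e_{n-1}$, so $\norm{u^n}\le C\norm{u^{n-1}}$. For $\norm u\le1$, \eqref{eq:lip} gives
\begin{equation}\label{eq:lower}
\norm{R(\bar X+u,\ts+\phi)-Du}+\norm{Sf_x(\bar X+u,\ts+\phi)u}\le C(\norm u+|\phi|).
\end{equation}
Suppose $\norm{u^{n-1}}\le\delta_1$, where $\delta_1$ is a small constant. Then $\norm{u^n}\le1$, and \eqref{eq:step} and \eqref{eq:lower} imply
\begin{gather*}
\norm{Du^{n-1}}\le e_{n-1}+C(\norm{u^{n-1}}+|\phi^n|),\\
\norm{u^n}^2-\norm{u^{n-1}}^2\le-2\eta\ip{R^n}{L_nu^n}\le-\eta\norm{Du^n}^2+C\eta(\norm{u^{n-1}}^2+|\phi^n|^2).
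\end{gather*}
Insert Lemma~\ref{lem:theta} in both lines, choosing first $\varepsilon$ and then $\delta_1$ and $h_0$ small. With $V_n=\norm{u^n}^2+\frac\eta2\norm{Du^n}^2$, we obtain
\begin{gather}
\norm{Du^{n-1}}+|\phi^n|\le C(e_{n-1}+\norm{u^{n-1}}),\label{eq:coercive}\\
V_n+\tfrac\eta2\norm{Du^n}^2\le(1+C\eta)V_{n-1}.\label{eq:energy}
\end{gather}

\emph{Step 2: convergence.} Let $n_0=\lceil1/\eta\rceil$. We have $V_0\le C\delta^2$ because $\eta\le Ch^2$. For small $\delta_0$, induction with \eqref{eq:energy} gives $\norm{u^n}\le C\delta\le\delta_1$ for $n\le n_0$, and $\eta\sum_{n=0}^{n_0}\norm{Du^n}^2\le C\delta^2$. By \eqref{eq:eupper}, $\eta\sum_{n=0}^{n_0}e_n^2\le C\delta^2$. Since $e_n$ is nonincreasing, $e_{n_0}\le C\delta$.

Let $n>n_0$. As long as $\norm{u^{n-1}}\le\delta_1$, \eqref{eq:coercive} bounds $|\phi^n|$ by a constant, and \eqref{eq:lip} then bounds $J_n$. Lemma~\ref{lem:D}(a) gives $\ell_n=\eta\norm{L_n^*R^n}\ge\mu\eta e_n$ for a constant $\mu>0$. So \eqref{eq:PL} applies, and summing it gives $\norm{u^n}\le\norm{u^{n_0}}+Ce_{n_0}\le C\delta\le\delta_1$. The induction therefore continues for all $n$. This proves \eqref{eq:stay}, and shows that $X^n$ converges with
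\[
\norm{X^n-X^\infty}\le Ce_n\le C\delta\exp(-cn\eta)\qquad(n\ge n_0).
\]
Using Cauchy--Schwarz for the terms with $n\le n_0$, we also have
\begin{equation}\label{eq:sums}
\eta\sum_{n\ge0}e_n^2\le C\delta^2,\qquad \eta\sum_{n\ge0}e_n\le C\delta .
\end{equation}

For $n\ge n_0$, \eqref{eq:coercive} gives $|\phi^{n+1}|\le C\delta$. Let $\theta^\infty$ be a limit point of $(\theta^n)$, so that $R(X^\infty,\theta^\infty)=0$. By \eqref{eq:disc} and \eqref{eq:lip},
\[
(c-C\delta)|\theta^{n+1}-\theta^\infty|\le\norm{R(X^\infty,\theta^{n+1})}\le e_n+Ch^{-1}\norm{X^n-X^\infty}.
\]
This proves \eqref{eq:rate} for $n\ge n_0$. For $n<n_0$ it follows from \eqref{eq:stay}, \eqref{eq:eupper} and \eqref{eq:coercive}, since $n\eta\le1$.

\emph{Step 3: the nearly conserved quantity.} Let $\psi=\Psi_hv$ with $|v|=1$, so that $\norm\psi_\infty\le C$. Put $\tilde R^n=R(X^{n-1},\theta^n)$ and $\rho_n=e_{n-1}+\delta$. We know that $\norm{u^{n-1}}+\norm{u^n}+|\phi^n|\le C\rho_n$. From \eqref{eq:psi}, \eqref{eq:lip} and $\ell_n\le Che_{n-1}$,
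\[
\norm{L_n\psi-Bv_\theta}\le C\rho_n,\qquad \norm{R^n-\tilde R^n-D(u^n-u^{n-1})}\le Che_{n-1}(1+\rho_n).
\]
We also claim that $|\ip{\tilde R^n}{Bv_\theta}|\le Ce_{n-1}\rho_n$. If $\theta^n$ is interior to $\Theta$, then $\tilde R^n$ is orthogonal to $Sf_\theta(X^{n-1},\theta^n)v_\theta$, which is within $C\rho_n$ of $Bv_\theta$. Otherwise $|\phi^n|\ge c$, so $\rho_n\ge c$ and the claim follows from Cauchy--Schwarz. The three estimates give
\[
\ip{R^n}{L_n\psi}=\ip{D(u^n-u^{n-1})}{Bv_\theta}+O\bigl(e_{n-1}(e_{n-1}+\delta+h)\bigr).
\]
Multiply by $\eta$ and sum over $n$. The first term on the right telescopes to a quantity of size at most $C\eta\delta/h\le Ch\delta$. By \eqref{eq:step} and \eqref{eq:sums},
\begin{equation}\label{eq:conserved}
|\Psi_h^*(u^\infty-u^0)|\le C\delta(\delta+h).
\end{equation}

Finally, let $n\to\infty$ in \eqref{eq:coercive} and use Lemma~\ref{lem:D}(b) with $s=1$. This gives $\norm{u^\infty}_\infty+|\theta^\infty-\ts|\le C\delta$. Put $w=u^\infty-\Psi_h(\xi^\infty-\xi^\star)$. Then $w_0=0$, and Taylor expansion of $R(X^\infty,\theta^\infty)=0$ gives $\norm{\bar Lw}\le C\delta^2$. By Lemma~\ref{lem:D}(a), $\norm w_\infty\le C\delta^2$. Together with \eqref{eq:conserved} and \eqref{eq:disc}, this proves \eqref{eq:proj}.
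\end{proof}

\paragraph{Convergence from the raw data.} We now drop (B) and allow noise of any magnitude.
\begin{itemize}
\item[(A3)] The $z_i$ are independent copies of a fixed random vector with mean zero, covariance $\Sigma$ and finite moments of all orders. For some $k_0\ge1$, we have $|f|+|f_x|\le C(1+|x|+|\theta|)^{k_0}$ on $\bbR^d\times\Theta$.
\end{itemize}
Gaussian and Laplace noise are included. We will compare the early iterates with the linear heat flow generated by $P=(I+\eta D^*D)^{-1}$.

\begin{lemma}\label{lem:heat}
For $n\ge1$ with $s=n\eta\le1$,
\begin{equation}\label{eq:heat}
\norm{DP^n}=\norm{P^nD^*}\le s^{-1/2},\qquad \norm{DP^nD^*}\le\frac C{s+h^2},\qquad \norm{P^nD^*g}_\infty\le Cs^{-3/4}\norm g .
\end{equation}
Assume (A3), fix $\epsilon',q>0$, and put $M=h^{-\epsilon'}$ and $u^0=Y-\bar X$. With probability at least $1-CN^{-q}$, we have $\norm{u^0}_\infty\le M$ and, for all such $n$ and $\eta$ at once,
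\begin{equation}\label{eq:noise}
\norm{P^nu^0}_\infty\le M,\qquad \norm{P^nu^0}+\sqrt s\,\norm{DP^nu^0}\le CM\sqrt h\,s^{-1/4}.
\end{equation}
\end{lemma}

The state subproblem is nonconvex, and descent alone would allow one entry to jump by order $\sqrt N$. The next lemma rules this out.

\begin{lemma}\label{lem:sup}
There is $C_1$, depending only on the scheme and $\lambda_0$, with the following property. Suppose $A>0$, $\norm X_\infty\le A$, and $h|f(x,\theta)|\le A$ whenever $|x|\le C_1A$. Then every minimizer $X^+$ of $E(\cdot,\theta)+\lambda|\cdot-X|^2$ satisfies $\norm{X^+}_\infty\le C_1A$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{th:main}
Assume (A1)--(A3) and one of the following:
\begin{itemize}
\item[(i)] $\Theta$ is a fixed compact set;
\item[(ii)] $f=f_0(x)+f_1(x)\theta$ and $\Theta=\{|\theta|\le\log N\}$;
\item[(iii)] $f=f_0(x)+f_1\theta$ with a constant matrix $f_1$, and $\Theta=\bbR^p$.
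\end{itemize}
Fix $\lambda_0,\epsilon,q>0$. With probability at least $1-CN^{-q}$, for every $\lambda\ge\lambda_0$, every run started at $X^0=Y$ converges to a zero $(X^\infty,\theta^\infty)$ of $E$, and
\begin{gather}
\norm{X^n-X^\infty}+|\theta^{n+1}-\theta^\infty|\le CN\exp\Bigl(-\frac{cn}{\lambda N^2}\Bigr)\qquad(n\ge0),\label{eq:mainrate}\\
|\xi^\infty-\xi^\star-\zeta_N|+\max_i|x_i^\infty-\xs(t_i)-\Psi(t_i)\zeta_N|\le CN^{-2/3+\epsilon}.\label{eq:mainexp}
\end{gather}
Consequently, for any measurable choice of $\lambda\ge\lambda_0$ and of the run,
\[
\sqrt N(\xi^\infty-\xi^\star)\ \xrightarrow{\ d\ }\ \mathcal N\Bigl(0,\ \cI^{-1}\Bigl(\int_0^1\Psi^T\Sigma\Psi\,dt\Bigr)\cI^{-1}\Bigr).
\]
For $z_i\sim\mathcal N(0,\sigma^2I)$ the covariance is $\sigma^2\cI^{-1}$, the inverse Fisher information.
\end{theorem}

\begin{proof}
We may assume $\epsilon\le1/10$ and $N$ large. Let $M=h^{-\epsilon'}$. There is $k_1\ge1$, independent of $\epsilon'$, such that for small $h$ and $K=M^{k_1}$,
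\begin{equation}\label{eq:K}
\norm{X^{n-1}}_\infty\le2M\quad\Longrightarrow\quad|\theta^n|+|f(x,\theta^n)|+|f_x(x,\theta^n)|\le K\ \text{ for }|x|\le M^2 .
\end{equation}
In cases (i) and (ii) this follows from (A3), since $|\theta^n|\le M$. In case (iii) the normal equations give $\norm{B\theta^n}^2=\ip{DX^{n-1}-Sf_0(X^{n-1})}{B\theta^n}$. The sequence $B\theta^n$ is constant for $i\ge m$, so Lemma~\ref{lem:D}(c) and \eqref{eq:disc} give $|\theta^n|\le CM^{k_0}$, and (A3) applies again. Choose $\epsilon'$ so that $K^3=h^{-\epsilon}$. We work on the event of Lemma~\ref{lem:heat}, and the rest of the argument is deterministic.

\emph{Step 1: the smoothing phase.} Put $n_1=\lceil h^{2/3}/\eta\rceil$ and $\tau=n_1\eta\in[h^{2/3},2h^{2/3}]$. We show by induction that $\norm{X^n}_\infty\le2M$ for $n\le n_1$. This holds for $n=0$. Suppose it holds for all indices below $n$. By \eqref{eq:K} and Lemma~\ref{lem:sup}, $\norm{X^n}_\infty\le2C_1M\le M^2$. Put
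\[
g^k=Du^k-R^k=S\bigl(f(X^k,\theta^k)-f(\bar X,\ts)\bigr).
\]
For $1\le k\le n$, \eqref{eq:K} gives $\norm{g^k}+\norm{SJ_k}\le CK$. Equation \eqref{eq:step} reads
$(I+\eta D^*D)u^k=u^{k-1}+\eta D^*g^k+\eta(SJ_k)^*R^k$. Iterating it gives the Duhamel formula
\begin{equation}\label{eq:duhamel}
u^k=P^ku^0+\eta\sum_{j=1}^kP^{k-j+1}\bigl(D^*g^j+(SJ_j)^*R^j\bigr).
\end{equation}
We use the bounds $\eta\sum_{k=1}^{n_1}(k\eta)^{-a}\le\tau^{1-a}/(1-a)$ for $0<a<1$, and $\eta\sum_{k=1}^{n_1}(k\eta+h^2)^{-1}\le C\log N$. Applying $D$ to \eqref{eq:duhamel} and using Lemma~\ref{lem:heat}, we find
\[
\norm{R^k}\le CM\sqrt h\,(k\eta)^{-3/4}+CK\log N+CK\eta\sum_{j=1}^k\bigl((k-j+1)\eta\bigr)^{-1/2}\norm{R^j}.
\]
Let $\Lambda=\eta\sum_{k=1}^n\norm{R^k}$. Summing over $k$ gives
\[
\Lambda\le CM\sqrt h\,\tau^{1/4}+CK\tau\log N+CK\sqrt\tau\,\Lambda .
\]
Since $K\sqrt\tau\to0$, the last term can be absorbed, and $\Lambda\le K^2h^{2/3}$ for small $h$. Now take supremum norms in \eqref{eq:duhamel}. We use \eqref{eq:heat} for the first summand, and $\norm\cdot_\infty\le h^{-1/2}\norm\cdot$ with $\norm P\le1$ for the second:
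\[
\norm{u^n-P^nu^0}_\infty\le CK\tau^{1/4}+CKh^{-1/2}\Lambda\le CK^3h^{1/6}\le1 .
\]
Hence $\norm{X^n}_\infty\le\norm{\bar X}_\infty+M+1\le2M$, which closes the induction.

Take $n=n_1$. From \eqref{eq:duhamel} and the monotonicity of $\norm{R^k}$,
\begin{equation}\label{eq:handover}
\begin{gathered}
\delta:=\norm{u^{n_1}}\le CM\sqrt h\,\tau^{-1/4}+CK\sqrt\tau+CK\Lambda\le CKh^{1/3},\\
e_{n_1}\le\norm{R^{n_1}}\le\Lambda/\tau\le K^2,\qquad \norm{Du^{n_1}}\le CK^2 .
\end{gathered}
\end{equation}
For $\psi=\Psi_hv$ with $|v|=1$, \eqref{eq:psi} gives $\norm{D\psi}\le C$, so $\norm{L_k\psi}\le CK$. By \eqref{eq:step},
\begin{equation}\label{eq:early}
|\Psi_h^*(u^{n_1}-u^0)|\le CK\Lambda\le CK^3h^{2/3}.
\end{equation}

\emph{Step 2: localization.} Let $\chi$ be smooth, compactly supported and equal to $1$ on the ball of radius $\max_t|\xs(t)|+4$. The field $\tilde f(x,\theta)=\chi(x)f(x,\theta)$ satisfies (A2) and (B), with the same $\bar X$ and $\Psi_h$. We claim that from index $n_1$ on, our run is a weak run for $\tilde f$.

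Lemma~\ref{lem:D}(b) with $s=h^{2/3}$ shows that
\begin{equation}\label{eq:tube}
\norm u\le CKh^{1/3}\ \text{ and }\ \norm{Du}\le CK^2\quad\Longrightarrow\quad\norm u_\infty\le C'K^2h^{1/6}\le1 .
\end{equation}
In particular $\norm{u^{n_1}}_\infty\le1$, so $e_{n_1}$ is the same for both fields. Suppose the claim holds through index $n-1\ge n_1$. Extend this finite sequence to a weak run for $\tilde f$ by exact minimization. Then \eqref{eq:stay}, \eqref{eq:handover} and \eqref{eq:tube} give $\norm{u^{n-1}}_\infty\le1$. For the original run, \eqref{eq:descent} gives
\[
\norm{X^n-X^{n-1}}_\infty\le h^{-1/2}\sqrt\eta\,e_{n_1}\le CK^2\sqrt h\le1 .
\]
So $f=\tilde f$ near every entry of $X^{n-1}$ and $X^n$, for all $\theta$. Step $n$ is therefore a weak step for $\tilde f$, and the claim follows.

\emph{Step 3: the limit.} Apply Theorem~\ref{th:basin} from index $n_1$. The limit satisfies $\norm{u^\infty}_\infty\le1$, so it is a zero of $E$ for $f$ as well. Inequality \eqref{eq:rate} gives \eqref{eq:mainrate} for $n\ge n_1$. For $n<n_1$, the left side of \eqref{eq:mainrate} is at most $CK$ and $n\eta\le1$, so it holds there too.

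By \eqref{eq:proj}, \eqref{eq:handover} and \eqref{eq:early},
\[
\bigl|\xi^\infty-\xi^\star-(\Psi_h^*\Psi_h)^{-1}\Psi_h^*u^0\bigr|+\norm{u^\infty-\Psi_h(\xi^\infty-\xi^\star)}_\infty\le CK^3h^{2/3}=CN^{-2/3+\epsilon}.
\]
By \eqref{eq:disc}, $(\Psi_h^*\Psi_h)^{-1}\Psi_h^*u^0=\zeta_N+O(Mh)$, and \eqref{eq:mainexp} follows. The remainder is $o(N^{-1/2})$, so Lyapunov's central limit theorem applied to \eqref{eq:zeta} completes the proof.
\end{proof}

The leading error $\zeta_N$ depends on neither $\lambda$ nor the scheme. This agrees with the experiments of \cite{RB}, where increasing $\lambda$ lengthened the computation but left the estimates essentially unchanged. By \eqref{eq:mainrate}, the same limit law holds after $C\lambda N^2\log N$ iterations.

\paragraph{Unrestricted parameters.} It remains to ask whether Theorem~\ref{th:main} holds with $\Theta=\bbR^p$ for every affine model. It does not. Noise in the regressors biases the parameter step, as in classical errors-in-variables regression. Here the bias is of order $1/h$, which is enough to displace the states permanently.

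\begin{theorem}\label{th:bias}
Let $d=p=1$, $f(x,\theta)=1+\theta x$, $\xs\equiv1$, $\ts=-1$ and $z_i\sim\mathcal N(0,\sigma^2)$, independently. Use the Euler scheme and $\Theta=\bbR$. For every fixed $\sigma,\lambda>0$ there is $\kappa\in(0,1)$ with
\[
\frac1\kappa\ge1+\frac{\sigma^4}{\lambda(1+\sigma^2)^2}
\]
such that, as $N\to\infty$, the run from $Y$ converges to a zero of $E$ with probability tending to one, and $(x_0^\infty,\theta^\infty)\to(\kappa,-1/\kappa)$ in probability.
\end{theorem}

\begin{proof}
Constants here may depend on $\sigma$ and $\lambda$. Put $\hat\alpha_n=1+h\theta^n$ and $(A_\alpha X)_i=x_i-\alpha x_{i-1}$ for $1\le i\le N$. The two steps are
\begin{equation}\label{eq:AR}
\hat\alpha_n=\frac{\sum_i(x_i^{n-1}-h)x_{i-1}^{n-1}}{\sum_i(x_{i-1}^{n-1})^2},\qquad (\lambda I+A_{\hat\alpha_n}^TA_{\hat\alpha_n})X^n=\lambda X^{n-1}+hA_{\hat\alpha_n}^T\mathbf 1 .
\end{equation}

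We first study a limiting recursion for measures on $[-\pi,\pi]$. Let $\nu_0$ be a unit atom at $0$ plus $\sigma^2d\omega/2\pi$, and define
\[
\alpha_n=\frac{\int\cos\omega\,d\nu_{n-1}}{\int d\nu_{n-1}},\qquad G_n(\omega)=\frac{\lambda}{\lambda+(1-\alpha_n)^2+2\alpha_n(1-\cos\omega)},\qquad d\nu_n=G_n^2\,d\nu_{n-1}.
\]
Then $\alpha_1=1/(1+\sigma^2)$. If $\alpha_n>0$, then $G_n^2$ is an increasing function of $\cos\omega$, and Chebyshev's association inequality gives $\alpha_{n+1}\ge\alpha_n$. Thus $\alpha_1\le\alpha_n\le1$ for all $n$, and so $G_n(\omega)\le G_n(0)\exp(-c\omega^2)$. Put $\kappa_n=\prod_{k\le n}G_k(0)\le1$. The measure $\nu_n$ consists of an atom $\kappa_n^2$ at $0$ and a density at most $C\kappa_n^2\exp(-2cn\omega^2)$. Hence
\[
1-\alpha_{n+1}\le Cn^{-3/2},\qquad \nu_n(\omega\ne0)\le Cn^{-1/2}.
\]
It follows that $\kappa_n$ decreases to $\kappa=\prod_{n\ge1}(1+(1-\alpha_n)^2/\lambda)^{-1}>0$. The first factor gives the stated bound.

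Next regard $Y$ as a cyclic sequence of length $N+1$, and let $W^n$ be its image under the Fourier multiplier $G_1\cdots G_n$. This is a stationary Gaussian sequence with mean $\kappa_n$ and covariance matrix at most $\sigma^2I$. For fixed $n$, in probability,
\[
\norm{W^n}^2\to\int d\nu_n,\qquad h\sum_iW_i^nW_{i-1}^n\to\int\cos\omega\,d\nu_n,\qquad \norm{W^n-\kappa_n\mathbf 1}^2\to\nu_n(\omega\ne0).
\]
Indeed, the means converge as Riemann sums and the variances are $O(h)$.

We claim that $\norm{X^n-W^n}\to0$ in probability for each fixed $n$. This is trivial for $n=0$. If it holds for $n-1$, then $\hat\alpha_n\to\alpha_n$ by \eqref{eq:AR}. The matrix $A_\alpha^TA_\alpha$ differs only in its four corner entries from the circulant matrix with symbol $(1-\alpha)^2+2\alpha(1-\cos\omega)$, and the end entries of $W^n$ are bounded in probability. So \eqref{eq:AR} gives $\norm{(\lambda I+A_{\hat\alpha_n}^TA_{\hat\alpha_n})(X^n-W^n)}\to0$. This matrix is at least $\lambda I$, which proves the claim.

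Given $\varepsilon>0$, we can therefore fix $n$ so that $\norm{X^n-\kappa\mathbf 1}\le\varepsilon$ with probability tending to one. The constant $\kappa$ solves the ODE and the scheme with parameter $-1/\kappa$, and (A2) and (B) hold at this solution. Theorem~\ref{th:basin} is deterministic, so we may apply it with this solution in place of $(\xs,\ts)$. For small $\varepsilon$, it shows that the run converges to a zero of $E$ with $|\xi^\infty-(\kappa,-1/\kappa)|\le C\varepsilon$.
\end{proof}

For $\sigma=\lambda=1$, the asymptotic error in $\theta$ is at least $25\%$. By Theorem~\ref{th:main}(ii), clipping $\theta^n$ to $[-\log N,\log N]$ makes the same algorithm efficient.

\section{Examples}
\label{s:examples}

We check the hypotheses for the four models used in \cite{RB}. All are polynomial in $x$, so the growth condition in (A3) holds. Of the four, only Lorenz-96 satisfies the pointwise rank condition on $f_1$ assumed in \cite{RB}: two of the others have $p>d$, and for the R\"ossler system $f_1$ is square with a zero row.

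\paragraph{Lotka--Volterra.} Here $\dot v=\theta_1v-\theta_2vw$ and $\dot w=\theta_3vw-\theta_4w$, with positive true parameters. On a positive solution other than the equilibrium, neither component is constant. So $\{v,vw\}$ and $\{w,vw\}$ are linearly independent pairs, (A2) holds, and Theorem~\ref{th:main}(ii) applies.

\paragraph{FitzHugh--Nagumo.} Here $\dot v=\theta_3(v-v^3/3+w)$ and $\dot w=-(v-\theta_1+\theta_2w)/\theta_3$. Suppose neither component is constant. The first equation determines $\theta_3$, and the second then determines $\theta_1$ and $\theta_2$. The same argument applies to their linearizations in $\theta$. So Theorem~\ref{th:main}(i) applies, without reparametrization, on any compact convex neighborhood of $\ts$ in $\{\theta_3>0\}$.

\paragraph{R\"ossler attractor.} Here $\dot u=-v-w$, $\dot v=u+\theta_1v$ and $\dot w=\theta_2+w(u-\theta_3)$. If $v\not\equiv0$ and $w$ is not constant, then (A2) holds and Theorem~\ref{th:main}(ii) applies.

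\paragraph{Lorenz-96.} The single parameter is an additive forcing, so $f_1=\mathbf 1$ and (A2) always holds. Theorem~\ref{th:main}(iii) applies to the unmodified algorithm in every dimension.

\paragraph{Sharpness of the rate.} Take $f(x,\theta)=\theta$ with $d=p=1$ and the Euler scheme. The vector $v_i=\cos(2\pi(i+\frac12)/(N+1))$ satisfies $D^*Dv=\mu v$ with $\mu=4N^2\sin^2(\pi/(N+1))\le4\pi^2$, and $\ip{Dv}{\mathbf 1}=v_N-v_0=0$. By \eqref{eq:step}, $\ip{X^n}v=(1+\eta\mu)^{-n}\ip Yv$. Hence
\[
\norm{X^n-X^\infty}\ge\exp\Bigl(-\frac{4\pi^2n}{\lambda N^2}\Bigr)\frac{|\ip Yv|}{\norm v},
\]
and the exponent in \eqref{eq:mainrate} is optimal up to the constant $c$.

\paragraph{Conclusion.} With a bounded parameter step, BCD-prox converges linearly from densely sampled noisy data and matches the asymptotic accuracy of nonlinear least squares. Without the bound it can converge to a biased global minimizer. Our constants depend on the model and the time horizon, and Theorem~\ref{th:main} assumes that the subproblems are solved exactly. Growing horizons and partially observed states remain open.

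\appendix
\section*{Supplementary Material}

\begin{proof}[Proof of Lemma~\ref{lem:D}]
By (A1), the powers of the companion matrix of the scheme are bounded. Variation of constants gives, for $0\le k\le i\le N$,
\begin{equation}\label{eq:zerostab}
|u_i|\le C\max_{\max(0,k-m+1)\le j\le k}|u_j|+Ch\sum_{k<j\le i}|(Du)_j| .
\end{equation}
The finitely many start-up rows affect only $C$.

(a) Take $k=0$, substitute $Du=Lu+SJu$, and apply the discrete Gronwall inequality. This proves the first bound. Given $g$, solve $Lu=g$ with $u_0=0$ by forward substitution. Then $\norm g^2=\ip u{L^*g}\le C_K\norm g\norm{L^*g}$.

(b) If $s\le h^2$, use $\norm u_\infty^2\le\norm u^2/h$. Otherwise let $l=\lfloor\sqrt s/h\rfloor\in[1,N]$, so that $\sqrt s/2\le lh\le\sqrt s$. For $i\ge l$, square \eqref{eq:zerostab}, apply Cauchy--Schwarz, and average over $i-l<k\le i$. This gives
\[
|u_i|^2\le C(lh)^{-1}\norm u^2+Clh\norm{Du}^2 .
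\]
For $i<l$, apply \eqref{eq:zerostab} with $k=0$ to the sequence $(u_j-u_0)_j$. Since $D$ annihilates constants, we get $|u_i-u_l|^2\le Clh\norm{Du}^2$, and the bound for $u_l$ finishes the proof.

(c) For $m\le k\le N-m$, we have $(D^*g)_k=h^{-1}\sum_ja_j(g_k-g_{k+j})$, which has norm at most $CK$. The other $2m$ entries have norm at most $CK/h$. Hence $h\sum_k|(D^*g)_k|\le CK$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heat}]
Let $(v_k)$ be an eigenbasis of $D^*D$, orthonormal for $\ip\cdot\cdot$, with eigenvalues $0=\mu_1\le\mu_2\le\dots\le C/h^2$. Bernoulli's inequality gives $(1+\eta\mu)^{-n}\le(1+s\mu)^{-1}$. Hence
\[
\norm{DP^n}\le\max_k\frac{\sqrt{\mu_k}}{1+s\mu_k}\le s^{-1/2},\qquad \norm{DP^nD^*}\le\max_k\frac{\mu_k}{1+s\mu_k}\le\frac C{s+h^2}.
\]
Lemma~\ref{lem:D}(b), applied to $P^nD^*g$, gives the last bound in \eqref{eq:heat}.

Let $Q=(I+sD^*D)^{-1/2}$. By Lemma~\ref{lem:D}(b), $\norm{Qu}_\infty^2\le Cs^{-1/2}\norm u^2$. So each of the $d(N+1)$ rows of $Q$ has squared Euclidean norm at most $Chs^{-1/2}$, and
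\begin{equation}\label{eq:trace}
\sum_k(1+s\mu_k)^{-1}=\operatorname{tr}Q^2\le Cs^{-1/2}.
\end{equation}

Let $\Pi_k$ be the orthogonal projection onto the span of $v_1,\dots,v_k$. Consider the event that
\[
|\ip{u^0}{v_k}|\le M\sqrt h\quad\text{and}\quad\norm{\Pi_ku^0}_\infty\le M\qquad\text{for all }k .
\]
It does not involve $n$ or $\eta$. By \eqref{eq:disc}, $u_i^0=z_i+O(h)$. So each $h^{-1/2}\ip{u^0}{v_k}$, and each scalar entry of $\Pi_ku^0$, is a deterministic $O(\sqrt h)$ term plus a sum $\sum_ic_i\cdot z_i$ with $\sum_i|c_i|^2\le1$. The Marcinkiewicz--Zygmund and Minkowski inequalities bound the $r$th absolute moment of such a sum by a constant $C_r$, for every $r\ge2$. There are $O(N^2)$ sums, so the event fails with probability at most $C_rN^2M^{-r}$. This is at most $CN^{-q}$ for large $r$.

The eigenvalues $(1+\eta\mu_k)^{-n}$ are positive and nonincreasing in $k$, starting from $1$. Thus $P^n$ is a convex combination of the $\Pi_k$, and on the event $\norm{P^nu^0}_\infty\le M$ for all $n\ge0$. Finally, by \eqref{eq:trace},
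\[
\norm{P^nu^0}^2+s\norm{DP^nu^0}^2=\sum_k\frac{1+s\mu_k}{(1+\eta\mu_k)^{2n}}\ip{u^0}{v_k}^2\le CM^2hs^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sup}]
Put $C_0=1+\max_i\sum_j(|a_{ij}|+|b_{ij}|)$, $\Gamma=C_0\sqrt{2m/\lambda_0}$ and $C_1=1+2\Gamma(\Gamma+1)$. If all the states entering a residual $r_i$ have norm at most $\rho\in[A,C_1A]$, then $|r_i|\le C_0\rho$.

Call an index $i$ bad if $|x_i^+-x_i|>\Gamma A$. Partition the bad indices into maximal chains $i_1<\dots<i_l$ with consecutive gaps at most $m$. For one such chain, form a competitor by replacing $x_i^+$ with $x_i$ for $i_1\le i\le i_l$. Only the residuals with $i_1\le i\le i_l+m$ can change. At most $ml$ of them involve only replaced states, and these now have norm at most $C_0A$. There are at most $2m$ others. By maximality of the chain, they involve no bad index outside $[i_1,i_l]$, so they now have norm at most $C_0(\Gamma+1)A$. Since $X^+$ is a minimizer,
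\[
\lambda_0\sum_{i=i_1}^{i_l}|x_i^+-x_i|^2\le mlC_0^2A^2+2mC_0^2(\Gamma+1)^2A^2 .
\]
The left side is at least $\lambda_0l\Gamma^2A^2=2mlC_0^2A^2$, so half of it absorbs the first term on the right. This gives $|x_i^+-x_i|\le\sqrt2\,\Gamma(\Gamma+1)A$ at every bad index. Hence $\norm{X^+}_\infty\le C_1A$.
\end{proof}

\end{document}
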